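# Random Weights and the Number of Trees Needed for Uniform Consistency of Time Series Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Forests by Random Weights (RF-RW) grows each greedy tree on a randomly reweighted time series, in order to make the trees less correlated. We ask how many trees $B$ such a forest needs to be uniformly consistent, and whether the weights change this number. We give a necessary and sufficient condition for a mixing series with $q$ informative features among $p$, where $p$ grows polynomially with the sample size and $m_{\rm try}/p\to\pi$. If $\pi\ge1/2$, one tree is enough. If $(1-\pi)^q\le\pi<1/2$, the condition is $B\to\infty$. If $\pi<(1-\pi)^q$, the unweighted forest still needs only $B\to\infty$, but non-degenerate weights raise the requirement to $B\ge p^{1-o(1)}$. The default $m_{\rm try}=p/3$ falls in this last regime when $q\le2$. For $\pi<1/2$ in fixed dimension, and in the interior of the middle regime, the uniform error has exact order $1/B$ until $B$ reaches a small power of the sample size.

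## 1 Introduction

A model fitted to a time series is often evaluated at inputs chosen after fitting, for example when one searches for the scenario with the most extreme forecast. Accuracy at a typical input does not justify such uses. They require the fitted function to be accurate at all inputs simultaneously.

Random forests (Breiman, 2001) were studied for nonlinear autoregressions by Davis and Nielsen (2020), whose trees use the whole series without resampling. Zhang, Lu and Zheng (2025) proposed RF-RW, which diversifies these trees by giving each its own random observation weights. For independent data, exponential weights had been used by Taddy et al. (2015). The theory of Zhang et al. gives the same guarantees for constant and random weights, and for one tree and many. It therefore does not say what either ingredient changes.

For the $L_2$ risk, the number of trees is a minor issue. Scornet (2016) bounds the gap between finite and infinite forests without reference to the dimension, and greedy forests are consistent under several sets of conditions (Scornet et al., 2015; Chi et al., 2022; Klusowski and Tian, 2024). Less is known in the supremum norm. Unbalanced greedy trees can converge very slowly (Cattaneo et al., 2022), while forests whose leaves are constrained to have regular shapes attain the minimax rate (Bettinger and Portier, 2026). The closest result to ours is Proposition 2.23 of Bladt and Lemvig (2026). They show that a single centred, non-adaptive tree which selects a feature with probability below $1/2$ has, with non-vanishing probability, a leaf never cut along that feature. That result does not say whether averaging repairs such leaves.

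In this paper we determine when it does, for greedy trees that use the same data for splitting and for prediction. Our main finding is that random weights can raise the number of trees needed from any diverging sequence to nearly the number of features. The weights lead different trees to cut different uninformative features. One input can then use these features to reach a poor leaf in each of many trees. This is possible exactly when $\pi$ is below a second threshold, which depends on the number of informative features. To our knowledge, this threshold, the effect of the weights and the order $1/B$ are all new.

Section 2 defines the forest and Section 3 states the results. Section 4 applies them to an autoregression, and Section 5 discusses their limits. The proofs are in the Supplementary Material.

## 2 Random Forests by Random Weights

We observe $(Z_t,Y_t)$, $t=1,\dots,T$, where
$$Y_t=f(U_t)+\epsilon_t,\qquad Z_t=(U_t,V_t)\in[0,1]^q\times[0,1]^{p-q}.$$
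Features $1,\dots,q$ are *informative*, with $q\ge1$ fixed. The others, $V_{tj}$ for $q<j\le p$, are *uninformative*. We write $f(z)=f(u)$ for $z=(u,v)$. As in Zhang et al. (2025), real-valued features are first mapped to $[0,1]$ by a strictly increasing distribution function, which does not affect the forest.

Tree $b$ receives weights $\omega_{b1},\dots,\omega_{bT}$. For a rectangle $A$, put
$$W_b(A)=\sum_{t:Z_t\in A}\omega_{bt},\qquad \hat c_b(A)=\frac1{W_b(A)}\sum_{t:Z_t\in A}\omega_{bt}Y_t,$$
with $0/0=0$. A cut $(j,\tau)$ divides $A$ into $A_-=A\cap\{z_j\le\tau\}$ and $A_+=A\setminus A_-$. Minimizing the weighted residual sum of squares amounts to maximizing the gain
$$\hat{\mathcal I}_b(A,j,\tau)=\frac{W_b(A_-)W_b(A_+)}{W_b(A)^2}\{\hat c_b(A_-)-\hat c_b(A_+)\}^2 .$$
We impose the balance and leaf-size requirements of the consistency theory of Zhang et al. Fix $\xi\in(0,1/2)$. A cut of a node is *admissible* if $\tau$ is an observed value of feature $j$ in the node and each side receives at least a fraction $\xi$ of the node's observations.

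**Algorithm 1.** For $b=1,\dots,B$, independently:

1. Draw i.i.d. weights and start from the node $[0,1]^p$.
2. At each node with at least $k/\xi$ observations, draw a uniformly random set of $m_{\rm try}$ features. We say that these features are *offered* at the node.
3. Make the admissible cut of largest gain along an offered feature, taking the smallest $(j,\tau)$ in case of ties.
4. Let $\hat f_b$ equal $\hat c_b(A)$ on each leaf $A$.

Return $H=B^{-1}\sum_b\hat f_b$.

We write $\mathrm{Err}=\sup_{z\in[0,1]^p}|H(z)-f(z)|$ and call the forest *uniformly consistent* if $\mathrm{Err}\to0$ in probability.

## 3 Theoretical properties

### 3.1 Assumptions

Let $\mu(A)=P(Z_1\in A)$ and $\eta(A)=E(Y_1\mid Z_1\in A)$, and let $\ell_j(A)$ be the length of the $j$th side of $A$. The population gain $\mathcal I$ is defined like $\hat{\mathcal I}_b$, with $(\mu,\eta)$ in place of $(W_b,\hat c_b)$.

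**Assumption 3.1.**

(i) *Dependence.* The process $(U_t,\epsilon_t)$ is strictly stationary and geometrically $\alpha$-mixing, with a law that does not depend on $T$. The error $\epsilon_t$ is independent of $U_t$, centred and sub-exponential, with variance $\sigma^2>0$. Almost surely, no coordinate of $U_t$ takes the same value twice.

(ii) *Smoothness.* Both $f$ and the density of $U_t$ are Lipschitz on $[0,1]^q$, and the density is positive.

(iii) *Informative features.* There are $c_0>0$, $\kappa\ge1$ and $\xi_0\in(\xi,1/2]$ with the following property. For every rectangle $A$ of positive volume and every $j\le q$, some $\tau$ satisfies $\mu(A_\pm)\ge\xi_0\mu(A)$ and $\mathcal I(A,j,\tau)\ge c_0\ell_j(A)^{2\kappa}$.

(iv) *Uninformative features.* The $V_{tj}$ are i.i.d. uniform and independent of the process in (i).

(v) *Weights.* The weights are independent of the data and of the offered sets. They have a fixed nonnegative sub-exponential law with mean one.

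(vi) *Tuning.* For some fixed $a>0$, we have $T^a\le k\le T^{1-a}$ and $p,B\le T^{1/a}$. Moreover $\pi_T=m_{\rm try}/p\to\pi\in(0,1]$.

Condition (iii) is a quantitative counterpart of the splitting conditions in Chen et al. (2024) and Zhang et al. (2025). Condition (v) allows $\omega\equiv1$, which gives the unweighted forest. The vector $U_t$ may consist of lags of $Y_t$, as in Section 4.

Under Assumption 3.1, the error at a fixed point and the $L_2$ error are $O_P(T^{-c})$ for some $c>0$, even when $B=1$. This follows from (A.2) and (A.3) below. The distinctions that follow are thus specific to the uniform error.

### 3.2 Number of trees in fixed dimension

**Theorem 3.1.** *Suppose that Assumption 3.1 holds and $p$ is fixed. There are constants $c,C>0$ such that:*

*(i) The forest is uniformly consistent if and only if $\pi\ge1/2$ or $B\to\infty$.*

*(ii) If $\pi>1/2$, then $\mathrm{Err}=O_P(T^{-c})$.*

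*(iii) If $\pi<1/2$, $B\to\infty$ and $B\le T^c$, then $P(c/B\le\mathrm{Err}\le C/B)\to1$.*

Part (iii) exhibits an averaging effect of order $1/B$, faster than the Monte Carlo order $B^{-1/2}$. A positive fraction of the trees are badly wrong somewhere, but only boundedly many are wrong at the same point.

**Remark 3.1.** The proof needs Assumption 3.1(iii) only for the coordinates on which $f$ depends, provided $f$ is not constant. The theorem therefore also covers finitely many redundant lags included in $U_t$.

**Remark 3.2.** Theorems 3.2(iii) and 3.4 of Zhang et al. (2025) state uniform consistency without a condition on $B$. Some condition is needed. Take i.i.d. standard normal features and errors, and regression function $\Phi(x_1)$. By Lemma B.1, uniform consistency fails for every fixed $B$, both when $(p,m_{\rm try})=(3,1)$ and when $(p,m_{\rm try})=(T,\lfloor T/3\rfloor)$. Their high-dimensional argument takes an expectation over the tree randomization, which corresponds to infinitely many trees.

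### 3.3 Number of trees in high dimension

Let $\pi_q\in(0,1/2]$ be the solution of $(1-\pi)^q=\pi$. Thus $\pi_1=1/2$, $\pi_2\approx0.382$ and $\pi_3\approx0.318$.

**Theorem 3.2.** *Suppose that Assumption 3.1 holds and $p\ge T^a$.*

*(i) Theorem 3.1(ii) remains true, and Theorem 3.1(iii) remains true when $\pi_q<\pi<1/2$.*

*(ii) Let $\pi<\pi_q$ and $\operatorname{var}(\omega)>0$. For every $\delta\in(0,1)$ there is $c_\delta>0$ such that, if $B\to\infty$ and $B\le p^{1-\delta}$,*
$$P(\mathrm{Err}\ge c_\delta)\to1 .$$

The threshold $\pi_q$ comes from a branching process. Fix $u$, and vary $v$ in search of a leaf never cut along feature 1. The search stops at a node where feature 1 is offered. It has one way forward if another informative feature is offered, and two ways forward if none is. The mean number of ways forward tends to $1-\pi+(1-\pi)^q$, which exceeds one exactly when $\pi<\pi_q$.

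The difficulty is to decide whether one vector $v$ can follow such paths in many trees at once, although the trees are fitted to the same data. This depends on the weights. Our main result gives the answer in every regime, including the boundary cases.

**Theorem 3.3.** *Suppose that Assumption 3.1 holds and $p\ge T^a$. The forest is uniformly consistent if and only if $B$ satisfies the condition in the following table.*

| Feature fraction | $\omega\equiv1$ | $\operatorname{var}(\omega)>0$ |
|---|---|---|
| $\pi\ge1/2$ | none | none |
| $\pi_q\le\pi<1/2$ | $B\to\infty$ | $B\to\infty$ |
| $\pi<\pi_q$ | $B\to\infty$ | $\liminf\,\log B/\log p\ge1$ |

Without weights, the data rank the features at each node, and a tree uses one of the first few. The top levels of all trees then share a small set of features. With weights, each tree has its own ranking, and two trees choose the same uninformative feature with polynomially small probability. Any fixed positive variance has this effect.

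## 4 An application to nonlinear autoregression

Let $F$ be the standard logistic distribution function, and consider
$$Y_t=\beta\sum_{j=1}^qF(Y_{t-j})+\epsilon_t,\qquad \epsilon_t\ \text{i.i.d. with distribution }F.$$
Here $U_t=(F(Y_{t-1}),\dots,F(Y_{t-q}))$ and $f(u)=\beta\sum_ju_j$. We verify Assumption 3.1(i)–(iii) for small fixed $\beta>0$.

Given the past, $F(Y_t)$ has density $e^s/\{x+(1-x)e^s\}^2$ at $x\in[0,1]$, where $s=f(U_t)$. The $q$-step transition density of $U_t$ is a product of $q$ such factors. It therefore equals $1+O(\beta)$ and has Lipschitz constant $O(\beta)$ in its endpoint, uniformly in its starting point. Doeblin's condition gives a geometrically mixing stationary solution, whose density inherits both properties.

Within any rectangle, the conditional mean of $\sum_{i\ne j}U_{ti}$ given $U_{tj}$ then has Lipschitz constant $O(\beta)$. The conditional mean of $f(U_t)$ given $U_{tj}$ consequently has slope at least $\beta/2$. Cutting at the conditional median verifies (iii) with $\kappa=1$.

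Now add independent white-noise predictors until $p\asymp T$. Zhang et al. (2025) use the settings $m_{\rm try}=p$ and $m_{\rm try}=p/3$. With the first, a single tree is uniformly consistent. With the second, any diverging $B$ suffices if $q\ge3$. If $q\le2$, the second setting requires $B\ge T^{1-o(1)}$ with exponential weights, whereas $B=\lceil\log\log T\rceil$ suffices without weights.

## 5 Discussion

Making trees less alike can increase the number of trees needed for uniform accuracy by a factor close to the dimension. In our setting this cost disappears when at least half of the features are offered at each node.

The results are asymptotic, and the inputs at which the forest fails have vanishing probability. They do not conflict with gains in average forecast error from random weights. We have assumed balanced cuts, polynomial leaf sizes and a fixed number of informative features. The high-dimensional proofs also use the independence of the uninformative features. They do not cover polynomially many redundant lags of the response, and we leave that case open.

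---

# Supplementary Material

Section A collects supporting lemmas. Sections B and C prove the results of Sections 3.2 and 3.3.

Assumption 3.1 is in force and $T$ is large. Positive constants $c,C$ do not depend on $T$ and may change between appearances. We write $\mathcal D$ for the data, $L=\log T$ and $r_T=T^{-a/3}$. Every tree has depth at most $D=\lceil L/\log\{1/(1-\xi)\}\rceil$. We may draw the offered sets in advance, one for each vertex of the infinite binary tree.

## A Supporting lemmas

### A.1 Exponential inequalities

**Lemma A.1** (Merlevède et al., 2009, Theorem 2). *Let $g_t$ be centred variables bounded by $M$, with mixing coefficients $\alpha(n)\le e^{-cn}$. Put $s^2=\sup_t\{\operatorname{var}g_t+2\sum_{t'>t}|\operatorname{cov}(g_t,g_{t'})|\}$. There is $c'>0$, depending only on $c$, such that for $x>0$ and $T\ge2$,*
$$P\Big(\Big|\sum_{t\le T}g_t\Big|\ge x\Big)\le2\exp\Big(-\frac{c'x^2}{s^2T+M^2+xML^2}\Big).$$

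**Lemma A.2.** *Let $p\ge T^a$ and fix $s,y>0$. Let $\Sigma$ be a sum of independent centred variables, each bounded by $Cr_T$. Uniformly over such sums,*
$$P\{|\Sigma|\ge y(2\log p)^{1/2}\}\le p^{-y^2/s^2+o(1)}\quad\text{if }\operatorname{var}\Sigma\le s^2,$$
$$P\{\Sigma\ge y(2\log p)^{1/2}\}\ge p^{-y^2/s^2-o(1)}\quad\text{if }\operatorname{var}\Sigma=s^2.$$

These are Bernstein's inequality and Kolmogorov's converse (Ledoux and Talagrand, 1991, Lemma 8.1). They take this form because $r_T(\log p)^{1/2}\to0$.

### A.2 Concentration and the size of the nodes

Let $\mathcal R$ be the class of rectangles that restrict at most $2D+2$ features. The next lemma is a crude version of the approximation by rectangles in Wager and Walther (2015).

**Lemma A.3.** *Put $\lambda=L^{25}$. There is an event $\mathcal E$ with $P(\mathcal E)\to1$ on which all $|Y_t|$, $|\epsilon_t|$ and $\omega_{bt}$ are at most $L^2$, and*
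$$\Big|\sum_t\phi_t1(Z_t\in R)-TE\{\phi_11(Z_1\in R)\}\Big|\le\lambda\big[\{T\mu(R)\}^{1/2}+1\big]\tag{A.1}$$
*for all $R\in\mathcal R$, all $b,b'\le B$ and all monomials $\phi_t$ of degree at most four in $\omega_{bt},\omega_{b't},Y_t,\epsilon_t$.*

*Proof.* The bound $L^2$ follows from a union bound. We may then replace $\phi_t$ by $\phi_t1(|\phi_t|\le L^8)$, which changes expectations by $O(T^{-2})$.

Adjoining independent i.i.d. variables does not increase the mixing coefficients. For fixed $R$, the covariance of the summands at lag $n$ is therefore at most $4L^{16}\min\{\mu(R),\alpha(n)\}$ in absolute value. Hence $s^2\le CL^{17}\{\mu(R)+1/T\}$ in Lemma A.1. So (A.1), with $L^{15}$ in place of $\lambda$, fails with probability at most $2e^{-cL^5}$.

Take a union bound over the monomials and the rectangles whose endpoints are multiples of $1/T$. There are $e^{O(L^2)}$ choices. Any $R\in\mathcal R$ differs from such a rectangle within $O(L)$ grid slabs of width $1/T$. Each slab has measure $O(1/T)$ and contains $O(L^{15})$ observations. The additional error is $O(L^{24})$. ∎

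On $\mathcal E$, every node $A$ has $T\mu(A)\ge k/2$. For $R\subseteq A$, the right side of (A.1) is then at most $r_TT\mu(A)$.

Let $N_j(A)$ be the number of strict ancestors of $A$ at which feature $j$ was offered. Let $N_{b,d}(z)=\min_{j\le q}N_j(A)$, where $A$ is the node of tree $b$ at depth $d$ that contains $z$. Mei et al. (2026) also study a single branch through the features offered along it.

**Lemma A.4.** *There are constants $\tilde\xi\in(0,\xi/2]$, $\theta\in(0,1)$ and $c_1>0$ such that every tree is complete to depth $d_T=\lfloor c_1L\rfloor$ and, on $\mathcal E$:*

*(i) Passing from a node to either child multiplies both $\mu$ and the side being cut by factors in $[\tilde\xi,1-\tilde\xi]$. Also $\hat c_b(A)=\eta(A)+O(r_T)$ at every node.*

*(ii) At depths up to $d_T$, an informative feature is cut whenever one is offered.*

*(iii) For all $b$, all $z$ and all $d\le d_T$,*
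$$|\hat f_b(z)-f(z)|\le C\theta^{N_{b,d}(z)}+Cr_T.\tag{A.2}$$

*Proof.* Part (i) follows from (A.1), because the density is bounded above and below. Likewise $\hat{\mathcal I}_b=\mathcal I+O(r_T)$ for all cuts with $\mu(A_\pm)\ge\tilde\xi\mu(A)$. The cut in Assumption 3.1(iii) divides the observations as some admissible cut does.

Choose $c_1$ so that $\tilde\xi^{2\kappa d_T}\ge T^{-a/4}$. Nodes at depths up to $d_T$ contain at least $T^{1-a/8}\ge k/\xi$ observations, so they are all split.

An uninformative cut has $\mathcal I=0$. For $i\le q$ we have $\mathcal I(A,i,\tau)\le C\ell_i(A)^2$. Indeed, the conditional mean of $f$ in $A$ given coordinate $i$ is a ratio of averages of Lipschitz functions, with denominator bounded below. It is thus Lipschitz uniformly in $A$.

Suppose that $j\le q$ is offered at a node $A'$ of depth at most $d_T$. Then $\ell_j(A')^{2\kappa}\ge T^{-a/4}$, which dominates $r_T$. The chosen cut therefore has $\mathcal I\ge c_0\ell_j(A')^{2\kappa}/2$. Its feature $i$ is informative and satisfies $\ell_i(A')\ge c\,\ell_j(A')^\kappa$. This proves (ii).

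Let $A$ have depth at most $d_T$ and $N_j(A)\ge1$. Some feature $i\le q$ is cut at no fewer than $N_j(A)/q$ of the ancestors offering $j$. At the last of these, say $A'$,
$$c\,\ell_j(A)^\kappa\le\ell_i(A')\le(1-\tilde\xi)^{N_j(A)/q-1}.$$
Hence $\ell_j(A)\le C\theta^{N_j(A)}$ with $\theta=(1-\tilde\xi)^{1/(q\kappa)}$. Part (iii) now follows from (i) and the Lipschitz property of $f$. ∎

For fixed $z$, given $\mathcal D$, the number of offers of feature $j$ in the first $d$ steps towards $z$ is binomial with parameters $d$ and $\pi_T$. There is therefore $\theta_1<1$ such that
$$E\{\theta^{N_{b,d}(z)}\mid\mathcal D\}\le q\theta_1^d\qquad(d\le d_T).\tag{A.3}$$

### A.3 Branching and averaging

For $u\in[0,1]^q$, define a subtree $\mathcal T_b(u)$ of tree $b$, starting from the root. Where no informative feature is offered, keep both children. Otherwise keep one child: the one on the side of $u$ if the cut is informative, and $A_-$ if it is not.

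Let $M_{b,d}$ be the minimum of $N_j(A)$ over $j\le q$ and all nodes $A$ at depth $d$. Let $M_{b,d}(u)$ be the same minimum over the nodes of $\mathcal T_b(u)$. By Lemma A.4(ii), on $\mathcal E$,
$$N_{b,d}(u,v)\ge M_{b,d}(u)\ge M_{b,d}\qquad(d\le d_T).\tag{A.4}$$

**Lemma A.5.** *Consider either $M_d=M_{b,d}$ with $\nu=2(1-\pi)$, or, when $p\to\infty$, $M_d=M_{b,d}(u)$ with $\nu=1-\pi+(1-\pi)^q$. The conditional law of $M_d$ given $\mathcal D$ depends on neither $\mathcal D$ nor $u$. If $\nu\le1$, then $\lim_{d\to\infty}\lim_{T\to\infty}E\theta^{M_d}=0$. If $\nu<1$, then $E\theta^{M_{d_T}}\le T^{-c}$.*

*Proof.* The number of children kept is determined by the offered set, and the children's own offered sets are independent of which child is kept. The nodes, marked by their offered informative features, thus form a Galton–Watson tree. Its law is free of $\mathcal D$ and $u$, and converges as $T\to\infty$.

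In the limiting tree, fix $j\le q$ and remove the offspring of every node offering $j$. The offspring mean becomes $\nu$, and zero offspring has positive probability. If $\nu\le1$, this process dies out almost surely from every starting node. Every infinite path therefore offers $j$ infinitely often. König's lemma gives $M_d\to\infty$ almost surely.

If $\nu<1$, choose $s\in(0,1)$ with $\nu+2s<1$. Summing over the nodes at depth $d$,
$$E\sum_As^{N_j(A)}\le\{\nu+2s+o(1)\}^d .$$
By Markov's inequality, $P(M_d\le cd)\le Ce^{-cd}$ for small $c$. Take $d=d_T$. ∎

**Lemma A.6.** *Let $J$ be a nonempty set of features determined by $\mathcal D$. Let $\psi_1,\dots,\psi_B:[0,1]^p\to[0,1]$ be i.i.d. given $\mathcal D$, with conditional mean $\bar\psi$. Suppose that each depends on $z$ only through comparisons $z_j\le\tau$, with $j\in J$ and $\tau$ an observed value of feature $j$.*

*(i) If each $\psi_b$ uses at most $2^d$ comparisons, then*
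$$E\Big\{\sup_z\Big|\frac1B\sum_b\psi_b(z)-\bar\psi(z)\Big|\ \Big|\ \mathcal D\Big\}\le C\Big\{\frac{|J|\log(2^{d+1}B)}B\Big\}^{1/2}.$$

*(ii) If $|J|$ is fixed and $\bar\psi\le T^{-c}$, then $\sup_zB^{-1}\sum_b\psi_b(z)\le C(B^{-1}+T^{-c/4})$ with probability tending to one.*

*Proof.* In (i), the vector $(\psi_b(z))_{b\le B}$ takes at most $(2^dB+1)^{|J|}$ values. Apply symmetrization and the sub-Gaussian maximal inequality.

In (ii), the observed values divide the cube into at most $(T+1)^{|J|}$ boxes on which every $\psi_b$ is constant. On each box, $P(\psi_b>T^{-c/2}\mid\mathcal D)\le T^{-c/2}$. Put $n=\lceil eBT^{-c/4}+4(|J|+1)/c\rceil$. The probability that $n$ of the functions exceed $T^{-c/2}$ on some common box is at most
$$(T+1)^{|J|}(eBT^{-c/2}/n)^n\le(T+1)^{|J|}T^{-|J|-1}\to0.$$
Outside that event the average is at most $n/B+T^{-c/2}$. ∎

## B Proofs of results in Section 3.2

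**Lemma B.1.** *Let $\pi<1/2$, with $p$ fixed or growing. There are $s_0,c>0$ such that, for $B\le T^c$,*
$$P(\mathrm{Err}\ge c/B)\ge1-(1-s_0)^B-o(1).$$

*Proof.* Let $F_b$ be the event that the offered sets of tree $b$ contain an infinite path from the root on which feature 1 is never offered. These events are independent. As in Bladt and Lemvig (2026), the Galton–Watson extinction equation gives $P(F_b)=(1-2\pi_T)/(1-\pi_T)\ge s_0$.

On $F_b$, tree $b$ has a leaf $A$ with $\ell_1(A)=1$. By Assumption 3.1(iii), the conditional variance of $f$ in $A$ is at least $c_0$. Choose $z_b,z_b'\in A$ with $|f(z_b)-f(z_b')|\ge c_0^{1/2}$, using only the data and tree $b$. Off $F_b$, use fixed points.

Put $\Delta_b=\hat f_b-f$ and
$$Q=\sum_b\sum_{b'\ne b}\{|\Delta_{b'}(z_b)|+|\Delta_{b'}(z'_b)|\}.$$
The trees are independent given $\mathcal D$. Thus (A.2) and (A.3), with $d=d_T$, give $E(Q1_{\mathcal E})\le CB^2T^{-c'}$ for some $c'>0$. Hence $Q=o_P(1)$ when $B\le T^{c'/3}$.

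On $F_b$ we have $\hat f_b(z_b)=\hat f_b(z'_b)$. Comparing $H-f$ at the two points gives $2B\,\mathrm{Err}\ge c_0^{1/2}-Q$. ∎

*Proof of Theorem 3.1.* On $\mathcal E$, (A.2) and (A.4) give
$$\mathrm{Err}\le CB^{-1}\sum_b\theta^{M_{b,d}}+Cr_T .$$
Lemma A.5 and Markov's inequality yield consistency for $\pi\ge1/2$, and also part (ii). This argument does not require $p$ to be fixed.

For fixed $p$, apply Lemma A.6(ii) to $\psi_b(z)=\theta^{N_{b,d_T}(z)}$, with $J$ the set of all features. By (A.2) and (A.3), $\mathrm{Err}\le C(B^{-1}+T^{-c})$ with probability tending to one. This shows that $B\to\infty$ is sufficient, and gives the upper bound in (iii).

Lemma B.1 gives the lower bound in (iii). Applied along a subsequence on which $B$ is bounded, it gives necessity in (i). ∎

## C Proofs of results in Section 3.3

From now on $p\ge T^a$, so every power of $L$ is $p^{o(1)}$.

Fix a maximizer $u^*$ of $f$, and label the nodes by binary words as follows. After an uninformative cut, child 1 is $A_+$. After an informative cut, child 1 is the side of the threshold on which $u^*$ lies. We attach the i.i.d. offered sets to these words, which does not change the law of the forest.

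Let $\mathcal G$ be generated by the process $(U_t,\epsilon_t)$, the weights and the offered sets. The columns $(V_{tj})_{t\le T}$, $j>q$, are independent of each other and of $\mathcal G$. A *branch* is a path from the root of a given tree to a leaf, following an infinite word that is a function of the offered sets.

We repeatedly use the following *deletion property*. If the algorithm is rerun with some cuts forbidden, a branch is unchanged down to and including the first node at which the original run made a forbidden cut. This holds because all earlier choices remain available and optimal.

### C.1 Split criterion

For a rectangle $A$, let $e_b(A)\in\mathbb R^T$ be the residual vector with entries
$$\omega_{bt}\{Y_t-\hat c_b(A)\}1(Z_t\in A),$$
scaled to unit Euclidean norm. Its entries sum to zero. Let $e^0$ be the unit vector proportional to $(\epsilon_t)_{t\le T}$. Call a unit vector *flat* if its entries are at most $r_T$ in absolute value.

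Put $h=1/\lceil\lambda^3\rceil$, and let $\Gamma$ be the set of multiples of $h$ in $[\tilde\xi/2,1-\tilde\xi/2]$. For $j>q$ and $v\in(0,1)$, define
$$S_j(e,v)=\frac{\sum_te_t\{1(V_{tj}\le v)-v\}}{\{v(1-v)\}^{1/2}}.$$
For fixed vectors $e,e'$, the variance of $S_j(e,v)$ is $\|e\|^2$. Its covariance with $S_j(e',v')$ is at most $|\langle e,e'\rangle|$ in absolute value.

**Lemma C.1.** *On $\mathcal E$, uniformly over nodes $A$ of tree $b$ and $A'$ of tree $b'\ne b$:*

*(i) The vectors $e_b(A)$ and $e^0$ are flat, and $\langle e_b(A),e^0\rangle\ge c\,\mu(A)^{1/2}$.*

*(ii)* $\displaystyle|\langle e_b(A),e_{b'}(A')\rangle|\le\min\Big[\frac1{E\omega^2},\ \frac{C\mu(A\cap A')}{\{\mu(A)\mu(A')\}^{1/2}}\Big]+o(1).$

*(iii) If $j>q$, $\ell_j(A)\ge\tilde\xi$ and $I$ is an interval of length at most $h$, then $\sum_te_b(A)_t1(V_{tj}\in I)=o(1)$.*

*Proof.* Expand the products and apply (A.1). Before scaling, the residual vector has squared norm
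$$T\mu(A)\{E\omega^2\operatorname{var}(Y\mid Z\in A)+O(r_T)\},$$
where $\sigma^2\le\operatorname{var}(Y\mid Z\in A)\le C$. Its entries are $O(L^4)$, and its inner product with $(\epsilon_t)$ is $T\mu(A)\{\sigma^2+O(r_T)\}$. Also $\sum_t\epsilon_t^2=T\{\sigma^2+O(r_T)\}$. This proves (i).

Since $E(\omega_{bt}\omega_{b't})=1$, the two unscaled residual vectors have inner product
$$TE[\{Y-\eta(A)\}\{Y-\eta(A')\}1(Z\in A\cap A')]+O[r_TT\min\{\mu(A),\mu(A')\}].$$
Bounding the expectation by the Cauchy–Schwarz inequality, or by $C\mu(A\cap A')$, proves (ii).

For (iii), let $R=A\cap\{z_j\in I\}$. Then $\mu(R)\le h\mu(A)/\tilde\xi$ and $E\{Y1(Z\in R)\}=\mu(R)\eta(A)$. By (A.1), the unscaled sum equals
$$T\mu(R)\{\eta(A)-\hat c_b(A)\}+O\big(\lambda[\{T\mu(R)\}^{1/2}+1]\big),$$
and $|\hat c_b(A)-\eta(A)|\le C\lambda\{T\mu(A)\}^{-1/2}$. After scaling, the sum is $O(\lambda h^{1/2}+\lambda k^{-1/2})=o(1)$. ∎

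Put $x_\gamma=(1-\gamma)(2\log p)^{1/2}$. The next lemma shows that every chosen cut has a large score. Its union bound follows the sample compression idea of Littlestone and Warmuth (1986), applied to columns.

**Lemma C.2.** *There is $c_2>0$ with the following property. For each $\gamma\in(0,1/2)$, there is an event $\mathcal E_\gamma\subseteq\mathcal E$ with $P(\mathcal E_\gamma)\to1$ on which every cut $(j,\tau)$ made at a node $A$ of any tree $b$ satisfies*
$$\Big|\sum_te_b(A)_t1(Z_{tj}\le\tau)\Big|\ge c_2(\log p)^{1/2}.\tag{C.1}$$
*If $j>q$ and $\ell_j(A)=1$, it also satisfies*
$$|S_j(e_b(A),v)|\ge x_\gamma\quad\text{for the }v\in\Gamma\text{ with }v<\tau\le v+h.\tag{C.2}$$

*Proof.* Write $e=e_b(A)$ and $w=W_b(A_-)/W_b(A)$. Up to a factor common to all cuts of the node, $\hat{\mathcal I}_b^{1/2}$ equals
$$G=\frac{|\sum_te_t1(Z_{tj}\le\tau)|}{\{w(1-w)\}^{1/2}}.$$
On $\mathcal E$, admissible cuts have $w$ bounded away from 0 and 1. If $j>q$ and $\ell_j(A)=1$, then $w=\tau+O(r_T)$, and Lemma C.1(iii) gives $G=\{1+o(1)\}|S_j(e,v)|+o(1)$. For such $j$, the threshold $1/2$ divides the observations as an admissible cut does, with $G=\{1+o(1)\}|S_j(e,1/2)|$.

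It is therefore enough to show that every split node is offered such a feature with $S_j(e,1/2)\ge x_{\gamma/2}$.

A node is described by a list of at most $D$ triples, each giving a feature, the time index of a threshold, and a side. Fix a list, a tree and a word of length at most $D$. There are $e^{O(L^2)}$ choices. Condition on $\mathcal G$ and on the listed columns, which fixes $e$, and suppose that $e$ is flat.

At least $m_{\rm try}-q-D$ unlisted uninformative features are offered at the word. Their scores $S_j(e,1/2)$ are conditionally independent. By Lemma A.2, each reaches $x_{\gamma/2}$ with probability at least $p^{-1+\gamma/2}$. The probability that none does is at most $\exp(-cp^{\gamma/2})$. A union bound completes the proof. ∎

### C.2 Repeated and shared features

**Lemma C.3.** *Let $\gamma<\min(c_2^2/4,1/2)$. Uniformly over branches, the probability that $\mathcal E_\gamma$ holds and some uninformative feature is cut twice on the branch tends to zero.*

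*Proof.* Fix $j>q$ and $v\in\Gamma$, and put $I=(v,v+h]$. Let $\mathcal F$ be generated by $\mathcal G$, the other columns, and the following information on each $V_{tj}$: its value if it lies in $I$, and otherwise the side of $I$ on which it lies. Given $\mathcal F$, the values in each of $[0,v]$ and $(v+h,1]$ are independent and uniform there.

Consider two reruns. The first forbids all cuts along $j$, and the second allows them only at thresholds in $I$. Both are $\mathcal F$-measurable.

Let $E_1$ be the event that the branch in the first rerun has a node $A$ with $e_b(A)$ flat and $|S_j(e_b(A),v)|\ge x_\gamma$. Then $E_1\in\mathcal F$. That rerun is independent of column $j$, so Lemma A.2 gives $P(E_1)\le p^{-(1-\gamma)^2+o(1)}$.

Let $E_2$ be the event that
$$\Big|\sum_{t:V_{tj}\in K}e_b(A')_t\{1(V_{tj}\le v')-P_K(v')\}\Big|\ge\frac{c_2}2(\log p)^{1/2}$$
for some node $A'$ of the branch in the second rerun, some $K\in\{[0,v],(v+h,1]\}$ and some multiple $v'$ of $h$ in $[0,1]$. Here $P_K$ is the uniform distribution function on $K$. Hoeffding's inequality gives $P(E_2\mid\mathcal F)\le p^{-c_2^2/2+o(1)}$.

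Now suppose that $\mathcal E_\gamma$ holds, that $j$ is first cut on the branch at a threshold in $I$, and that it is next cut at a node $A'$ with threshold $\tau'$. The deletion property and (C.2) imply $E_1$. They also place $A'$ on the branch of the second rerun.

Let $K$ be the side of $I$ followed by the branch, so that all observations in $A'$ have $V_{tj}\in K\cup I$. We have $\ell_j(A')\ge\tilde\xi$, and the entries of $e_b(A')$ sum to zero. Lemma C.1(iii) therefore gives $\sum_{t:V_{tj}\in K}e_b(A')_t=o(1)$. It also shows that dropping the observations in $I$ and rounding $\tau'$ to the grid change the sum in (C.1) by $o(1)$. Hence $E_2$ holds.

Summing $P(E_1\cap E_2)$ over $j$ and $v$ gives at most $p^{2\gamma-c_2^2/2+o(1)}\to0$. ∎

Take two branches in different trees $b$ and $b'$. An uninformative feature is *shared* if it is cut on both. Its *correlation* is $|\langle e_b(A),e_{b'}(A')\rangle|$, where $A$ and $A'$ are the nodes of its first cuts. The next lemma shows that sharing is rare. It is analogous to chaos for Gaussian maxima, where partial resampling moves the maximizer (Chatterjee, 2014).

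**Lemma C.4.** *Fix $n\ge1$ and $\rho\in(0,1)$. Consider the event that $\mathcal E_\gamma$ holds and the branches have $n$ shared features, each with correlation at most $\rho$, whose first cuts occur in the same order on both. Its probability is at most*
$$p^{\,n\{1-2(1-\gamma)^2/(1+\rho)\}+o(1)}.$$

*Proof.* Fix the features $j_1,\dots,j_n$ in their common order, the depths of their first cuts, and the grid points $v_i,v'_i$ from (C.2). There are $p^{n+o(1)}$ choices.

Let $e_i,e'_i$ be the residual vectors at the two depths specified for $j_i$, in the reruns that forbid the features $j_i,\dots,j_n$. Let $E_i$ be the event that these nodes exist, both vectors are flat, $|\langle e_i,e'_i\rangle|\le\rho$, and
$$|S_{j_i}(e_i,v_i)|\ge x_\gamma,\qquad|S_{j_i}(e'_i,v'_i)|\ge x_\gamma.$$
By the deletion property, the event in the lemma with these choices implies $E_1\cap\dots\cap E_n$.

Condition on $\mathcal G$ and all columns except $j_i,\dots,j_n$. This determines $e_i$, $e'_i$ and the events $E_1,\dots,E_{i-1}$. On $E_i$, the sum or the difference of the two scores has absolute value at least $2x_\gamma$. Each has conditional variance at most $2(1+\rho)$. By Lemma A.2, the conditional probability of $E_i$ is at most $p^{-2(1-\gamma)^2/(1+\rho)+o(1)}$. Multiply these bounds and sum over the choices. ∎

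### C.3 Proof of Theorem 3.2

For part (i), the case $\pi>1/2$ was proved in Section B. Let $\pi_q<\pi<1/2$. Apply Lemmas A.5 and A.6(ii) to $\psi_b(u,v)=\theta^{M_{b,d_T}(u)}$, with $J=\{1,\dots,q\}$. By (A.2) and (A.4), $\mathrm{Err}\le C(B^{-1}+T^{-c})$ with probability tending to one. Lemma B.1 gives the lower bound.

We prove part (ii) in four steps.

*Step 1: most pairs of branches are regular.* Put $\rho_0=\delta/8$ and choose $\rho_1\in(1/E\omega^2,1)$. This is where $\operatorname{var}(\omega)>0$ is used. Choose $\gamma$ small enough for Lemma C.3 and so that
$$1-\frac{2(1-\gamma)^2}{1+\rho_0}<-1+\frac\delta2,\qquad 1-\frac{2(1-\gamma)^2}{1+\rho_1}<0.$$
Choose $n$ so that $n\{1-2(1-\gamma)^2/(1+\rho_1)\}<-1$.

Call a pair of branches in different trees *regular* if every shared feature has correlation above $\rho_0$, and no $n$ shared features are first cut in the same order on both. On $\mathcal E$, all correlations are at most $\rho_1$, by Lemma C.1(ii). Applying Lemma C.4 with $(1,\rho_0)$ and with $(n,\rho_1)$ gives
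$$P(\mathcal E_\gamma\text{ holds and the pair is not regular})\le2p^{-1+\delta/2}.\tag{C.3}$$

*Step 2: regular pairs share features only near the root.* Work on $\mathcal E$ with a regular pair. By Lemma C.1(ii), there is a constant $c_3\in(0,1)$ such that the nodes $A,A'$ of the first cuts of any shared feature satisfy $\mu(A\cap A')\ge c_3\{\mu(A)\mu(A')\}^{1/2}$. It follows that
$$c_3^2\le\frac{\mu(A)}{\mu(A')}\le c_3^{-2},\qquad\mu(A\cap A')\ge c_3^2\max\{\mu(A),\mu(A')\}.\tag{C.4}$$

Choose an integer $m$ with $(1-\tilde\xi)^m<c_3^4$. Suppose that two shared features are first cut at nodes $A_1\supset A_2$ of the first branch, at least $m$ levels apart. Then
$$\mu(A'_2)\le c_3^{-2}\mu(A_2)<c_3^2\mu(A_1)\le\mu(A'_1),$$
so they occur in the same order on the second branch. Taking every $m$th shared feature along the first branch, we conclude from regularity that there are fewer than $nm$ shared features.

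Put $d_0=(n+1)m$. Suppose that on each branch the first $d_0$ cuts are uninformative and no uninformative feature is cut twice. We claim that every shared feature is cut at depth less than $d_0$ on both branches.

Otherwise, by symmetry, some shared feature has its node $A$ at depth at least $d_0$. Among the first $d_0$ features cut above $A$, at least $m$ are not shared. Each confines $A$ to an interval of length at most $1-\tilde\xi$ and leaves $A'$ unrestricted. By independence of these features, $\mu(A\cap A')\le(1-\tilde\xi)^m\mu(A')$. This contradicts (C.4).

*Step 3: choice of branches.* Let $F_b$ now be the event that there is an infinite word in tree $b$ with three properties:

- Its first $d_0$ letters are 1, and no informative feature is offered at its first $d_0$ vertices.
- Feature 1 is never offered along it.
- Whenever an informative feature is offered, the next letter is 1.

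The events $F_b$ depend only on the offered sets and are independent. The probability that no informative feature is offered at a vertex tends to $(1-\pi)^q$. Below depth $d_0$, the permitted continuations form a Galton–Watson process. Its probabilities of zero and two offspring tend to $\pi$ and $(1-\pi)^q$. Since $\pi<\pi_q$,
$$P(F_b)\to s_1=(1-\pi)^{qd_0}\Big\{1-\frac\pi{(1-\pi)^q}\Big\}>0.$$

In tree $b$, follow the lexicographically first such word on $F_b$, and the all-ones word otherwise. Call the tree *selected* if $F_b$ holds, its branch cuts no uninformative feature twice, and its branch forms a regular pair with the branch of every other tree.

By Lemma C.3 and (C.3), the expected number of trees that fail one of the last two conditions on $\mathcal E_\gamma$ is at most
$$B\{o(1)+2Bp^{-1+\delta/2}\}=o(B).$$
Since $B\to\infty$, at least $s_1B/2$ trees are selected with probability tending to one.

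*Step 4: one input follows all selected branches.* Consider an uninformative feature $j$ that is cut at depth at least $d_0$ on a selected branch. By Step 2, this is its only cut on any selected branch. Set $v_j^*=0$ or $1$ according as that branch continues to $A_-$ or $A_+$. Set $v_j^*=1$ for every other $j>q$, and let $z^*=(u^*,v^*)$.

The point $z^*$ follows each selected branch. At the first $d_0$ cuts it enters child 1, because the corresponding coordinates equal 1. At later uninformative cuts it follows the branch by construction. At informative cuts the branch enters child 1, which is the side of $u^*$.

The leaf $A$ of a selected branch has $\ell_1(A)=1$. Write $f^*=\max f$ and $\Omega=\max f-\min f$. By Assumption 3.1(iii),
$$c_0\le\operatorname{var}\{f(Z)\mid Z\in A\}\le E[\{f^*-f(Z)\}^2\mid Z\in A]\le\Omega\{f^*-\eta(A)\}.$$
By Lemma A.4(i), each selected tree predicts at most $f^*-c_0/\Omega+O(r_T)$ at $z^*$. Every other tree predicts at most $f^*+O(r_T)$. With probability tending to one,
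$$f(z^*)-H(z^*)\ge\frac{s_1c_0}{2\Omega}-O(r_T).$$
This proves (ii) with $c_\delta=s_1c_0/(3\Omega)$. ∎

### C.4 Proof of Theorem 3.3

*Necessity.* If $\pi<1/2$ and $B$ is bounded along a subsequence, Lemma B.1 rules out consistency. If $\pi<\pi_q$, $\operatorname{var}(\omega)>0$, $B\to\infty$ and $\liminf\log B/\log p<1$, then Theorem 3.2(ii) applies along a subsequence.

*Sufficiency for $\pi\ge\pi_q$.* The case $\pi\ge1/2$ was proved in Section B. Otherwise let $B\to\infty$, fix $d$, and apply Lemma A.6(i) to $\psi_b(u,v)=\theta^{M_{b,d}(u)}$ with $J=\{1,\dots,q\}$. By (A.2) and (A.4),
$$\mathrm{Err}\le CE\theta^{M_{1,d}(u)}+o_P(1).$$
Let $T\to\infty$ and then $d\to\infty$, using Lemma A.5.

*A reduction for $\pi<\pi_q$.* It suffices to find, for each fixed $d$, a set $J$ determined by $\mathcal D$ such that
$$\frac{|J|\log B}B\overset P\longrightarrow0,\qquad P(\text{tree 1 cuts a feature outside }J\text{ at a depth less than }d)\to0.\tag{C.5}$$
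Indeed, let $\psi_b(z)=\theta^{N_{b,d}(z)}$ if tree $b$ cuts only features in $J$ at these depths, and let $\psi_b=0$ otherwise. The fraction of trees of the second kind is $o_P(1)$. Lemma A.6(i), (A.2) and (A.3) give $\mathrm{Err}\le C\theta_1^d+o_P(1)$, where $C$ does not depend on $d$. Consistency follows.

*Constant weights.* Let $\omega\equiv1$ and $B\to\infty$. At any node, the data determine the best threshold of every feature and a ranking of the features. The algorithm cuts the best-ranked offered feature.

Put $n=\lceil\log B\rceil$. Let $J$ contain all features that can appear in the first $d$ cuts of a path on which every cut uses one of the $n$ best features of its node. Then $|J|\le(2n)^d$. The probability that, at some node of depth less than $d$, none of the $n$ best features is offered is at most $2^d(1-\pi_T)^n\to0$. Thus (C.5) holds.

*Random weights.* Let $\liminf\log B/\log p\ge1$. By Lemma C.1(i), there is $\rho\in(0,1)$, depending on $d$, such that on $\mathcal E$ every node of depth less than $d$ has $\langle e_b(A),e^0\rangle\ge\rho$. Define
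$$J=\{1,\dots,q\}\cup\Big\{j>q:\max_{v\in\Gamma}|S_j(e^0,v)|\ge\frac\rho4(2\log p)^{1/2}\Big\}.$$
This set is determined by $\mathcal D$, because $\epsilon_t=Y_t-f(U_t)$. By Lemma A.2 and Markov's inequality, $|J|\le p^{1-\rho^2/17}$ with probability tending to one. This gives the first part of (C.5).

Take $\gamma=\rho^2/8$. Fix a word of length $d$ and a feature $j>q$. Suppose that $\mathcal E_\gamma$ holds, that $j\notin J$, and that $j$ is first cut on this branch at a node $A$ of depth less than $d$. Put $e=e_1(A)$. By (C.2) and the definition of $J$, some $v\in\Gamma$ satisfies
$$|S_j(e-\rho e^0,v)|\ge(1-3\rho^2/8)(2\log p)^{1/2}.$$
Moreover $e$ and $e^0$ are flat, and $\|e-\rho e^0\|^2\le1-\rho^2$.

By the deletion property, $A$ lies on the branch of the rerun that forbids $j$. That rerun and $e^0$ are independent of column $j$. Condition on them and apply Lemma A.2 at each depth and each $v\in\Gamma$. The event in question has probability at most $p^{-\chi+o(1)}$, where
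$$\chi=\frac{(1-3\rho^2/8)^2}{1-\rho^2}>1.$$
Summing over $j$ and the $2^d$ words proves the second part of (C.5). ∎
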